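\documentclass[10pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\pb}{\pi_\beta}
\newcommand{\tn}{\theta^\lambda_n}

\title{TUSLA one step at a time: An elementary proof of the non-convex convergence bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tamed unadjusted stochastic Langevin algorithm (TUSLA) is designed for non-convex objectives whose gradients grow faster than linearly. Lovas, Lytras, R\'asonyi and Sabanis proved that, with step size $\la$, its law approaches the Gibbs measure exponentially fast, up to an error of order $\la^{1/2}$ in $W_1$ and $\la^{1/4}$ in $W_2$. We give a short, self-contained proof of both bounds, with explicit constants. It uses no stochastic calculus, no auxiliary diffusion, no uniform moment estimate for the iterates and no imported contraction theorem. Contraction follows from three Gaussian integrals which can be evaluated exactly, and the bias is estimated over a single step started from the Gibbs measure. The proof covers every $\la\le1$ and requires only second moments.
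\end{abstract}

\section{Introduction}

Langevin algorithms search for the global minimizers of a non-convex function $u$ by sampling from the Gibbs measure
\[
\pb(\rmd\theta)\propto e^{-\beta u(\theta)}\,\rmd\theta ,
\]
which concentrates near those minimizers as $\beta$ grows. The basic example is stochastic gradient Langevin dynamics (SGLD), see \citet{WT} and \citet{RRT}. It is the Euler scheme for the Langevin stochastic differential equation (SDE), with $\nabla u$ replaced by an unbiased estimate.

For neural networks the gradient typically grows superlinearly, and Euler schemes may then diverge. \citet{LLRS} therefore added a high-order penalty to the objective and divided the stochastic gradient by a taming factor, in the spirit of \citet{TULA}. Their main theorem bounds the Wasserstein distance between the resulting algorithm, TUSLA, and $\pb$ at every iteration. Its proof compares the algorithm with the Langevin SDE over long stretches of time. For this it needs high moments of the iterates, uniformly in time, and a contraction theorem for diffusions.

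This article proves the theorem by examining a single step. Two facts suffice. First, one step shrinks a suitable modulus of continuity of test functions by a factor $1-\dot c\la$. The modulus is built from the Gaussian error function, on which the injected noise acts as an exact rescaling. Second, one step moves $\pb$ by $O(\la^{3/2})$. Summing a geometric series gives the error $O(\la^{3/2}/\la)=O(\sqrt\la)$.

The following notation is used. We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\partial$ for the Jacobian in $\theta$. A random variable $Y$ has law $\Law(Y)$, and $\|Y\|_p=(\E|Y|^p)^{1/p}$. We put $\mu(f)=\int f\,\rmd\mu$. The Wasserstein distance $W_p(\mu,\nu)$ is the infimum of $\|Y-Y'\|_p$ over all pairs with $\Law(Y)=\mu$ and $\Law(Y')=\nu$. The letter $\xi$ denotes a standard Gaussian vector in $\R^d$, independent of the other variables. Finally,
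\[
V_2(y)=1+|y|^2,\qquad V(y,y')=(1+|y|^2+|y'|^2)^{1/2}.
\]
The constants are collected in Appendix~\ref{app:table}.

\section{Main results and assumptions}

Fix $\beta>0$. Let $(X_n)_{n\ge0}$ be i.i.d.\ in $\R^m$, and let $(\xi_n)_{n\ge1}$ be i.i.d.\ standard Gaussian vectors in $\R^d$. The two sequences and the initial condition $\theta_0$ are independent. Let $G:\R^d\times\R^m\to\R^d$ be measurable, and continuously differentiable in its first variable.

\subsection{Assumptions and first observations}

Assumption~\ref{A1} and Definition~\ref{D1} describe the setting of \citet{LLRS}.

\begin{assumption}\label{A1}
For some $L_1,\rho>0$ and $q\ge1$, and all $\theta,\theta',x$,
\[
|G(\theta,x)-G(\theta',x)|\le L_1(1+|x|)^\rho(1+|\theta|+|\theta'|)^{q-1}|\theta-\theta'| .
\]
\end{assumption}

With $K(x)=2^{q-1}L_1(1+|x|)^\rho+|G(0,x)|$, letting $\theta'\to\theta$ and taking $\theta'=0$ give, respectively,
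\begin{equation}\label{growth}
|\partial G(\theta,x)|\le K(x)(1+|\theta|)^{q-1},\qquad
|G(\theta,x)|\le K(x)(1+|\theta|^q)\le K(x)(1+|\theta|)^q .
\end{equation}

\begin{assumption}\label{A2}
$\kappa:=\|K(X_0)\|_2<\infty$ and $\|\theta_0\|_2<\infty$.
\end{assumption}

\begin{definition}\label{D1}
For $\eta\in(0,1)$ and $r\ge q/2+1$, put
\[
H(\theta,x)=G(\theta,x)+\eta\theta|\theta|^{2r},\qquad h(\theta)=\E[H(\theta,X_0)] .
\]
The objective $u$ is a function with $\nabla u=h$.
\end{definition}

\begin{remark}
Assumption~\ref{A2} is weaker than what \citet{LLRS} use. They require moments of order $16\rho(2r+1)$ for $X_0$ and $16(2r+1)$ for $\theta_0$. Square integrability of $G(0,X_0)$ is implicit there, since $\E K^2(X_0)$ and higher moments of $K(X_0)$ appear in their constants.
\end{remark}

\begin{remark}\label{rem:pi}
By \eqref{growth} and dominated convergence, $h$ is $C^1$, and both $h$ and $\partial h$ have polynomial growth. Moreover, for some $A,B>0$,
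\begin{equation}\label{diss}
\langle\theta,h(\theta)\rangle\ge A|\theta|^2-B ,
\end{equation}
because the left side is at least $\eta|\theta|^{2r+2}-\kappa|\theta|(1+|\theta|)^q$. Hence $u$ grows at least quadratically, and all moments $\sigma_p=\pb(|\cdot|^p)$ are finite. They are also explicitly bounded: integrating $\operatorname{div}(\theta|\theta|^pe^{-\beta u})$ over $\R^d$ gives $A\sigma_{p+2}\le(B+(d+p)/\beta)\sigma_p$ for $p\ge0$.
\end{remark}

\subsection{The algorithm and main results}

TUSLA is the recursion
\begin{equation}\label{tusla}
\theta^\la_{n+1}=\tn-\la\,\frac{H(\tn,X_{n+1})}{1+\sqrt\la\,|\tn|^{2r}}+\sqrt{2\la/\beta}\;\xi_{n+1},\qquad\theta^\la_0=\theta_0 .
\end{equation}

\begin{theorem}\label{T1}
Under Assumptions~\ref{A1} and~\ref{A2} there are explicit constants $C,\hat c,\dot c>0$, independent of $\theta_0$, such that for all $0<\la\le1$ and $n\ge0$,
\[
W_1(\Law(\tn),\pb)\le C\sqrt\la+\hat c\,e^{-\dot c\la n}\big[1+\E V_2(\theta_0)+\pb(V_2)\big].
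\]
\end{theorem}

\begin{corollary}\label{C1}
With the same assumptions and constants, for all $0<\la\le1$ and $n\ge0$,
\[
W_2(\Law(\tn),\pb)\le\sqrt{3C}\,\la^{1/4}+\sqrt{2\hat c\,e^{-\dot c\la n}\big[1+\E V_2(\theta_0)+\pb(V_2)\big]} .
\]
\end{corollary}

These are Theorem~1 and Corollary~1 of \citet{LLRS}, where the step size is restricted to $\la\le\la_{\max}$ for a certain $\la_{\max}\le1$. For completeness we also derive their application to the excess risk. Only this application needs higher moments.

\begin{theorem}\label{T2}
Let $l=2r+1$ and suppose, in addition, that $K(X_0),\theta_0\in L^{2l}$. Let $A,B$ satisfy \eqref{diss}, and let $K_0>0$ be a Lipschitz constant of $h$ on a ball of radius $R_0>0$ centred at a minimizer of $u$. Then, for all $0<\la\le1$ and $n\ge0$,
\begin{align*}
\E u(\tn)-\min u\le{}&\Big(\frac{r_1}2\sqrt{\E|\theta_0|^{2l}+C'_l}+\frac{r_1}2\sqrt{\sigma_{2l}}+r_2\Big)W_2(\Law(\tn),\pb)\\
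&+\frac d{2\beta}\log\Big(\frac{eK_0}A\Big(\frac{B\beta}d+1\Big)\Big)-\frac1\beta\log\Prob\big(|\xi|\le R_0\sqrt{\beta K_0}\big),
\end{align*}
where $r_1=\E K(X_0)+\eta$, $r_2=2\E K(X_0)$, and $C'_l$ is given in the proof.
\end{theorem}

The last term does not involve the algorithm. \citet{LLRS} reach the same probability and then replace it by $1-e^{-t^2}$, where $t=R_0\sqrt{\beta K_0}-\sqrt d>0$. Gaussian concentration only gives $1-e^{-t^2/2}$, so we keep the probability itself.

\section{Comparison with related work and contributions}

The proof in \citet{LLRS} has four stages. It bounds the moments of the iterates up to order $16(2r+1)$. It restarts the Langevin SDE from the algorithm every $\lfloor1/\la\rfloor$ steps and bounds the moments of these auxiliary processes. It compares them with the algorithm by a Gr\"onwall argument. It then joins the blocks by a contraction theorem based on \citet{EGZ}. \citet{LNSZ} follow this route for discontinuous gradients. \citet{ZC} obtain better rates for a different taming factor under more smoothness, again from moment bounds and contraction of the diffusion. None of the four stages occurs in our proof of Theorem~\ref{T1} and Corollary~\ref{C1}.

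Closest in method are the works which prove contraction for the discrete chain itself: \citet{EM} and \citet{MMS} for Lipschitz drifts, and \citet{BMW} for tamed schemes. They combine the reflection coupling of \citet{LR} with concave distances, as in \citet{Eb}. They expand the distance function, bound truncated moments of the coupled increment from below, and treat several ranges of distances separately, for small step sizes. The results of \citet{BMW} concern exact drifts tamed at scale $\la^\alpha$ with $\alpha<1/2$, so they do not apply to \eqref{tusla}.

We keep reflection and concavity from these works, and the use of a Lyapunov weight from \citet{EGZ}. Our contribution is a modulus for which the reflection integrals are exact, weight included. It removes the expansions, the truncations and the smallness condition on $\la$. Two earlier ideas lie behind this choice. The Gaussian distribution function is propagated exactly by reflection in the total variation bounds of \citet{DM} and \citet{DBD}. The evolution of a modulus of continuity by the one-dimensional heat equation is the method of \citet{AC}.

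The remaining ingredients are also known in other settings. \citet{DE} bound the bias of an inexact chain by combining its convergence with its accuracy when started from the target. That a Langevin step approximates a short Hamiltonian trajectory is classical, see \citet{Neal}. That Gaussian noise smooths out a centred gradient error is the theme of \citet{PWa,PWb}, whose $W_p$ inequalities we replace by a Taylor expansion. Theorem~\ref{T2} follows the argument of \citet{RRT}, as localized by \citet{LLRS}.

Our constants differ from those of \citet{LLRS} and, like theirs, are exponential in the dimension. The proof uses the penalty in an essential way. It does not address the variant with $\eta=0$ and a merely dissipative gradient, which they discuss outside the hypotheses of their theorem.

\section{Preliminary estimates}\label{sec:prelim}

From now on Assumptions~\ref{A1} and~\ref{A2} hold and $0<\la\le1$. A step of \eqref{tusla} is a random map $T$ followed by Gaussian noise of size $s=\sqrt{2\la/\beta}$. Its transition operator $Q$ is given by
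\[
T(\theta)=\theta-\la\,\frac{H(\theta,X_0)}{1+\sqrt\la\,|\theta|^{2r}},\qquad
P\varphi(y)=\E\,\varphi(y+s\xi),\qquad Q\varphi(\theta)=\E\,(P\varphi)(T(\theta)) .
\]
Test functions $\varphi:\R^d\to\R$ are measured by the weighted Lipschitz seminorm
\[
[\varphi]=\sup_{y\ne y'}\frac{|\varphi(y)-\varphi(y')|}{|y-y'|\,V(y,y')} .
\]
The weight lets us treat $W_1$ and $W_2$ together. The four lemmas below are proved in Appendix~\ref{app:lemmas}, and none of their constants depends on $\la$. The first says that $T$ contracts far from the origin.

\begin{lemma}\label{L1}
Let $c=\eta/8$. There are $a,b>0$ such that, for all $\theta,\theta'$,
\[
\|T(\theta)-T(\theta')\|_2\le\Big(1-c\la+\frac{a\la}{V(\theta,\theta')}\Big)|\theta-\theta'|,\qquad
\|T(\theta)\|_2\le(1-c\la)|\theta|+b\la .
\]
\end{lemma}

Near the origin $T$ may expand distances, and the noise must compensate. For $k,\eps>0$ define
\[
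F(t)=\int_0^te^{-kv^2/2}\,\rmd v\quad(t\in\R),\qquad
\omega(y,y')=F(|y-y'|)+\eps|y-y'|\,V(y,y') .
\]
We say that $\varphi$ \emph{has modulus $\omega$} if $|\varphi(y)-\varphi(y')|\le\omega(y,y')$ for all $y,y'$.

\begin{lemma}\label{L2}
If $\varphi$ has modulus $\omega$, then
\[
|P\varphi(y)-P\varphi(y')|\le F\Big(\frac{|y-y'|}{\sqrt{1+4ks^2}}\Big)+\eps|y-y'|\sqrt{V(y,y')^2+(2d+4)s^2}.
\]
\end{lemma}

For large $k$, the rescaling inside $F$ outweighs the expansion of $T$. Taking $\eps$ small then gives contraction everywhere.

\begin{lemma}\label{L3}
There are $\hat c>0$ and $\dot c\in(0,1)$ such that $[Q^n\varphi]\le\frac12\hat c\,(1-\dot c\la)^n[\varphi]$ whenever $[\varphi]<\infty$ and $n\ge0$.
\end{lemma}

The last lemma says that $\pb$ is almost invariant. Since the step starts from $\pb$, the high moments involved are those of $\pb$, and not those of the iterates.

\begin{lemma}\label{L4}
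There is $C_0>0$ such that $|\pb(Q\varphi)-\pb(\varphi)|\le C_0\la^{3/2}[\varphi]$ whenever $[\varphi]<\infty$.
\end{lemma}

\subsection{Proofs of main results}

We use Kantorovich--Rubinstein duality: if $\mu,\nu$ have finite first moments, then $W_1(\mu,\nu)$ is the supremum of $\mu(f)-\nu(f)$ over $1$-Lipschitz $f$ \citep[Remark~6.5]{Vil}.

\begin{proof}[\textbf{Proof of Theorem~\ref{T1}}]
Let $[\varphi]\le1$. By Lemma~\ref{L3} each $Q^j\varphi$ grows at most quadratically, and by Lemma~\ref{L1} and induction each $\tn$ lies in $L^2$. The Markov property therefore gives
\[
\E\varphi(\tn)-\pb(\varphi)=\big(\E\,Q^n\varphi(\theta_0)-\pb(Q^n\varphi)\big)+\sum_{j=0}^{n-1}\big(\pb(Q^{j+1}\varphi)-\pb(Q^j\varphi)\big).
\]
Since $|y-y'|V(y,y')\le\sqrt2\,V(y,y')^2$, the first bracket is at most $\sqrt2\,[Q^n\varphi](1+\E|\theta_0|^2+\sigma_2)$. By Lemma~\ref{L4}, the $j$th summand is at most $C_0\la^{3/2}[Q^j\varphi]$. With $C=C_0\hat c/(2\dot c)$, Lemma~\ref{L3} now yields
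\begin{equation}\label{master}
\E\varphi(\tn)-\pb(\varphi)\le C\sqrt\la+\frac{\hat c}{\sqrt2}\,e^{-\dot c\la n}\big[1+\E V_2(\theta_0)+\pb(V_2)\big].
\end{equation}
Every $1$-Lipschitz function has $[\varphi]\le1$, so duality completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{C1}}]
The homeomorphism $\Phi(y)=|y|y$ of $\R^d$ satisfies
\[
2(\Phi(y)-\Phi(y'))=(|y|+|y'|)(y-y')+(|y|-|y'|)(y+y').
\]
The last vector has nonnegative inner product with $y-y'$. Hence
\[
\tfrac12|y-y'|^2\le|\Phi(y)-\Phi(y')|\le(|y|+|y'|)|y-y'| .
\]
The lower bound gives $W_2^2(\mu,\nu)\le2W_1(\mu\circ\Phi^{-1},\nu\circ\Phi^{-1})$. The upper bound gives $[f\circ\Phi]\le\sqrt2$ for $1$-Lipschitz $f$. By duality, $W_2^2(\Law(\tn),\pb)$ is at most $2\sqrt2$ times the right side of \eqref{master}. It remains to take square roots.
\end{proof}

Theorem~\ref{T2} is proved in Appendix~\ref{app:risk}.

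\section{Conclusions}

The $W_1$ and $W_2$ guarantees for TUSLA follow from the contraction of one step and the near invariance of $\pb$ under one step. They hold for all $\la\le1$ under second moment assumptions. As Assumption~\ref{A1} is unchanged, they apply to the neural networks for which \citet{LLRS} verify it.

\appendix

\section{Proofs}

\subsection{Details for Section~\ref{sec:prelim}}\label{app:lemmas}

\begin{proof}[\textbf{Proof of Lemma~\ref{L1}}]
Write $D=1+\sqrt\la|\theta|^{2r}$ and $w=|\theta|^{2r}/D$, so that $T(\theta)=\theta-\la\eta w\theta-\la G(\theta,X_0)/D$. The Jacobian of $w\theta$ is the symmetric matrix $J=wI+2r|\theta|^{2r-2}D^{-2}\theta\theta^{\top}$, whose eigenvalues lie in $[w,w(1+2r/D)]$. Since $|\nabla D|/D\le2r\min\{1,1/|\theta|\}\le4r/(1+|\theta|)$, the bounds \eqref{growth} give
\[
\|\partial T(\theta)\|_2\le|I-\la\eta J|+\la(1+4r)\kappa(1+|\theta|)^{q-1}/D .
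\]
Put
\[
R=\max\big\{2,(2^{q+1}(1+4r)\kappa/\eta)^{1/3}\big\},\qquad a=10(r+1)\eta R^{2r+1},\qquad b=a+\kappa .
\]
As $2r\ge q+2$, we have $(1+4r)\kappa(1+t)^{q-1}\le\eta t^{2r}/4$ for $t\ge R$.

If $|\theta|\ge R$, then $w\ge\frac12$, $\la w\le\sqrt\la\le1$ and $2r\la w/D\le2r|\theta|^{-2r}\le\frac12$. So the eigenvalues of $\la\eta J$ lie in $[\la\eta w,\frac32]$, whence $|I-\la\eta J|\le\max\{1-\la\eta w,\frac12\}\le1-\la\eta w/2$ and
\[
\|\partial T(\theta)\|_2\le1-\la\eta w/4\le1-c\la .
\]
If $|\theta|\le R$, then $|J|\le(2r+1)R^{2r}$ and
\[
\|\partial T(\theta)\|_2\le1+\la\eta(2r+\tfrac54)R^{2r}\le1-c\la+\frac{a\la}{5R}.
\]

Let $\delta=|\theta-\theta'|$, and let $\delta_R\le\min\{\delta,2R\}$ be the length of the part of the segment $[\theta,\theta']$ inside the ball $\{|\cdot|\le R\}$. Integration along the segment gives
\[
\|T(\theta)-T(\theta')\|_2\le(1-c\la)\delta+\frac{a\la}{5R}\,\delta_R .
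\]
If $\delta_R>0$, then $|\theta|+|\theta'|\le2R+\delta$, so $\delta_RV(\theta,\theta')\le\delta_R(1+2R+\delta)\le5R\delta$. This proves the first claim. The second follows by taking $\theta'=0$, since $\|T(0)\|_2\le\kappa\la$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{L2}}]
We may assume $\delta=|y-y'|>0$. Put $e=(y-y')/\delta$ and $\ell(z)=\langle2z-y-y',e\rangle$. Then $z^*=z-\ell(z)e$ is the reflection which exchanges $y$ and $y'$. It also exchanges the densities $p$ and $p'$ of $y+s\xi$ and $y'+s\xi$, and $p\ge p'$ on $\{\ell>0\}$. Thus $\mu(\rmd z)=\mathbf 1_{\{\ell>0\}}(p-p')\,\rmd z$ is a positive measure, and
\begin{equation}\label{odd}
\mu(f)=\E f(y+s\xi)\qquad\text{if $f$ has polynomial growth and }f(z^*)=-f(z).
\end{equation}
Take $f(z)=\varphi(z)-\varphi(z^*)$ and write $\tilde V(z)=V(z,z^*)$. Since $|z-z^*|=\ell(z)$ on $\{\ell>0\}$, the Cauchy--Schwarz inequality gives
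\[
|P\varphi(y)-P\varphi(y')|=|\mu(f)|\le\mu(F\circ\ell)+\eps\sqrt{\mu(\ell)\,\mu(\ell\tilde V^2)} .
\]
All three integrals can be computed by \eqref{odd}. Let $N=\langle\xi,e\rangle$. At $z=y+s\xi$ we have $\ell(z)=\delta+2sN$ and $z^*=y'+s(\xi-2Ne)$, so that
\[
\tilde V(z)^2=V(y,y')^2+2s\langle y,\xi\rangle+2s\langle y',\xi-2Ne\rangle+2s^2|\xi|^2 .
\]
Using $\E[N\xi]=e$, we obtain $\mu(\ell)=\delta$ and
\[
\mu(\ell\tilde V^2)=\delta\big(V(y,y')^2+2ds^2\big)+4s^2\langle y-y',e\rangle=\delta\big(V(y,y')^2+(2d+4)s^2\big).
\]
Finally, $F(t)=\sqrt{2\pi/k}\,\big(\Prob(N'\le\sqrt k\,t)-\frac12\big)$ for a standard normal $N'$ independent of $N$. As $N'-2s\sqrt kN$ is a centred normal variable of variance $1+4ks^2$,
\[
\mu(F\circ\ell)=\E F(\delta+2sN)=F\big(\delta/\sqrt{1+4ks^2}\big).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{L3}}]
Choose
\begin{gather*}
k=\frac{\beta(1+a)^2}2,\qquad\gamma=\frac{b^2}c+\frac{2d+4}\beta,\qquad M=(1+a)\gamma,\\
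S=\max\big\{4a/c,\,2\sqrt{M/c}\big\},\qquad\eps=\frac{e^{-kS^2}}{2(a+M)} .
\end{gather*}
Let $\varphi$ have modulus $\omega$, and write $\delta=|\theta-\theta'|$ and $V=V(\theta,\theta')$. We apply Lemma~\ref{L2} at $T(\theta),T(\theta')$ and take the expectation of each of its two terms.

By convexity in $\la\in[0,1]$, we have $(1+a\la)^2(1+\la)^2\le1+4(1+a)^2\la=1+4ks^2$. Also $F$ is increasing and concave on $[0,\infty)$, and $\delta^2\le2V^2$. By Jensen's inequality and Lemma~\ref{L1}, the first expectation is thus at most
\[
F\Big(\frac\delta{1+\la}\Big)\le F(\delta)-\frac{\la\delta}2F'(\delta)\le F(\delta)-\frac{\la\delta}2e^{-kV^2}.
\]
Next, Lemma~\ref{L1} and convexity of the square give $\|T(\theta)\|_2^2\le(1-c\la)|\theta|^2+\la b^2/c$. Hence
\[
\E V(T(\theta),T(\theta'))^2+(2d+4)s^2\le V^2+2\gamma\la\le(V+\gamma\la/V)^2 .
\]
By the Cauchy--Schwarz inequality, the second expectation is at most
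\[
\eps\delta\Big(1-c\la+\frac{a\la}V\Big)\Big(V+\frac{\gamma\la}V\Big)\le\eps\delta V-\eps\la\delta\Big(cV-a-\frac MV\Big).
\]

If $V\ge S$, then $a+M/V\le cV/2$. If $V\le S$, then $\eps(a+M/V)\le e^{-kV^2}/2$. In both cases, adding the two bounds gives
\[
|Q\varphi(\theta)-Q\varphi(\theta')|\le\omega(\theta,\theta')-\tfrac12c\la\eps\delta V .
\]
Put $\hat c=2(1+1/\eps)$ and $\dot c=c/\hat c$. Since $\eps\delta V\le\omega(\theta,\theta')\le\frac12\hat c\,\eps\delta V$, the function $Q\varphi$ has modulus $(1-\dot c\la)\omega$. Now if $[\varphi]\le1$, then $\eps\varphi$ has modulus $\omega$. By iteration $\eps Q^n\varphi$ has modulus $(1-\dot c\la)^n\omega$, and the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{L4}}]
Let $[\varphi]\le1$ and $\psi=P\varphi$. Let $Z$ have law $\pb$ and be independent of $(X_0,\xi)$, and put
\[
Y=\E[T(Z)\mid Z]=Z-\frac{\la h(Z)}{1+\sqrt\la|Z|^{2r}} .
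\]
We compare both $\pb(\varphi)$ and $\pb(Q\varphi)=\E\psi(T(Z))$ with $\E\psi(Y)$. The constants $M_1,M_2$ below are finite by Remark~\ref{rem:pi}.

\emph{Discretization and taming.} Solve the ordinary differential equation
\[
\ddot Z_t=-h(Z_t),\qquad Z_0=Z,\qquad\dot Z_0=\xi/\sqrt\beta .
\]
The energy $\mathcal E(z,v)=u(z)+|v|^2/2$ is conserved and has compact sublevel sets, so the solution is global. By Liouville's theorem, the flow of the divergence-free $C^1$ field $(v,-h(z))$ preserves Lebesgue measure. It therefore preserves the density proportional to $e^{-\beta\mathcal E}$, which is that of $(Z_0,\dot Z_0)$. In particular $\Law(Z_t)=\pb$, and the third derivative $-\partial h(Z_t)\dot Z_t$ has the same law for all $t$. Taylor's formula at $\tau=\sqrt{2\la}$ gives
\[
\|Z_\tau-(Z+s\xi-\la h(Z))\|_2\le\frac{\tau^3}6\|\partial h(Z)\dot Z_0\|_2\le\la^{3/2}\sqrt{d/\beta}\,\|\partial h(Z)\|_2 .
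\]
Also $|Y-(Z-\la h(Z))|\le\la^{3/2}|Z|^{2r}|h(Z)|$. Thus
\[
\|Y+s\xi-Z_\tau\|_2\le M_1\la^{3/2},\qquad M_1=\sqrt{d/\beta}\,\|\partial h(Z)\|_2+\big\||Z|^{2r}h(Z)\big\|_2 .
\]
Since $V(y,z)\le1+2|z|+|y-z|$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{bias1}
|\E\psi(Y)-\pb(\varphi)|=|\E[\varphi(Y+s\xi)-\varphi(Z_\tau)]|\le M_1(1+2\sqrt{\sigma_2}+M_1)\la^{3/2}.
\end{equation}

\emph{Gradient noise.} Fix $y$ and let $\Lambda=\Lambda(y)=1+2|y|+2\sqrt{d/\beta}$, so that $s\le\Lambda$. For every $v\in\R^d$,
\[
\|\varphi(y+v+s\xi)-\varphi(y+s\xi)\|_2\le|v|\sqrt{V(y+v,y)^2+2ds^2}\le|v|(\Lambda+|v|).
\]
Differentiating the Gaussian density gives $\nabla\psi(y)=s^{-1}\E[\varphi(y+s\xi)\xi]$. Moreover $|\E[U\xi]|\le\|U\|_2$ for every scalar random variable $U$. Consequently
\[
|\psi(y+v)-\psi(y)|\le|v|(\Lambda+|v|),\qquad|\nabla\psi(y)|\le\Lambda,\qquad
|\nabla\psi(y+v)-\nabla\psi(y)|\le\frac{|v|(\Lambda+|v|)}s .
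\]
Using the first two bounds when $|v|>s$ and the third when $|v|\le s$, we get
\[
|\psi(y+v)-\psi(y)-\langle\nabla\psi(y),v\rangle|\le3\Lambda(y)|v|^2/s .
\]
Take $y=Y$ and $v=T(Z)-Y$. Then $\E[v\mid Z]=0$, so the linear term has mean zero. Furthermore $\E[|v|^2\mid Z]\le\la^2\kappa^2(1+|Z|)^{2q}$ by \eqref{growth}, and $|Y|\le|Z|+b$ by Lemma~\ref{L1}. Hence
\begin{equation}\label{bias2}
|\E\psi(T(Z))-\E\psi(Y)|\le M_2\la^{3/2},\qquad M_2=3\kappa^2\sqrt{\beta/2}\;\E\big[(1+|Z|)^{2q}(\Lambda(Z)+2b)\big].
\end{equation}
Adding \eqref{bias1} and \eqref{bias2} proves the lemma with $C_0=M_1(1+2\sqrt{\sigma_2}+M_1)+M_2$.
\end{proof}

\subsection{The excess risk}\label{app:risk}

\begin{proof}[\textbf{Proof of Theorem~\ref{T2}}]
Let $p=2l$. The proof of Lemma~\ref{L1} applies verbatim in $L^p$ with $\kappa=\|K(X_0)\|_p$. Let $b_p$ be the resulting value of $b$. If $Y\in L^p$ is independent of $\xi$, then $g(t)=\E|Y+\sqrt t\,\xi|^p$ satisfies, by the heat equation and H\"older's inequality,
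\[
g'(t)=\tfrac12p(p+d-2)\,\E|Y+\sqrt t\,\xi|^{p-2}\le\tfrac12p(p+d)\,g(t)^{1-2/p}.
\]
So $\|Y+s\xi\|_p^2\le\|Y\|_p^2+(p+d)s^2$, and therefore
\[
\|\theta^\la_{n+1}\|_p^2\le(1-c\la)\|\tn\|_p^2+\la\big(b_p^2/c+2(p+d)/\beta\big).
\]
By induction, $\E|\tn|^{2l}\le\max\{\E|\theta_0|^{2l},C'_l\}$ with $C'_l=\big(b_p^2/c^2+2(p+d)/(\beta c)\big)^l$.

By \eqref{growth}, $|h(\theta)|\le r_1|\theta|^l+r_2$. Convexity of $|\cdot|^l$ then gives
\[
|u(y)-u(y')|\le\big(\tfrac{r_1}2|y|^l+\tfrac{r_1}2|y'|^l+r_2\big)|y-y'| .
\]
Integrate this against a coupling of $\Law(\tn)$ and $\pb$, apply the Cauchy--Schwarz inequality and take the infimum. This bounds $\E u(\tn)-\pb(u)$ by the first term in the theorem.

By Remark~\ref{rem:pi}, $\sigma_2\le(B+d/\beta)/A$. Among laws with a given second moment, the centred isotropic Gaussian has the largest differential entropy. Applied to $\pb$, this reads
\[
\beta(\pb(u)-\min u)+\log\int e^{-\beta(u-\min u)}\,\rmd\theta\le\frac d2\log\frac{2\pi e(B+d/\beta)}{Ad}.
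\]
On the given ball, with centre $\theta_*$, we have $u-\min u\le K_0|\theta-\theta_*|^2/2$. So the integral is at least $(2\pi/(\beta K_0))^{d/2}\,\Prob(|\xi|\le R_0\sqrt{\beta K_0})$. This bounds $\pb(u)-\min u$ by the remaining two terms.
\end{proof}

\section{Table of constants}\label{app:table}

The table lists the constants of Theorem~\ref{T1} and Corollary~\ref{C1} in the order in which they are chosen. The last column gives their dependence on $d$ when $\kappa,q,r,\eta,\beta$ are fixed.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\toprule
Constant & Expression & Dependence on $d$\\
\midrule
$R$ & $\max\{2,(2^{q+1}(1+4r)\kappa/\eta)^{1/3}\}$ & none\\
$a,\ b,\ c$ & $10(r+1)\eta R^{2r+1},\quad a+\kappa,\quad\eta/8$ & none\\
$k$ & $\beta(1+a)^2/2$ & none\\
$M$ & $(1+a)\big(b^2/c+(2d+4)/\beta\big)$ & $O(d)$\\
$S$ & $\max\{4a/c,\,2\sqrt{M/c}\}$ & $O(\sqrt d)$\\
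$\hat c$ & $2+4(a+M)e^{kS^2}$ & $e^{O(d)}$\\
$\dot c$ & $c/\hat c$ & $e^{-O(d)}$\\
$C_0$ & sum of the constants in \eqref{bias1} and \eqref{bias2} & polynomial\\
$C$ & $C_0\hat c^2/(2c)$ & $e^{O(d)}$\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
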